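# On the Number of Resources in Logarithmic Regret for Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—For bandits with knapsacks (BwK) with $n$ arms, $d$ resources and deterministic costs, Ren, Liu and Shroff obtained regret $O(G\log T)$ as the horizon $T$ grows. Here $G$ is a sum of $n$ inverse gaps, and no factor depends on $d$. We ask how long the horizon must be before $d$ drops out. For polynomially many arms, the answer is $T=\exp(d^{1/2\pm o(1)})$. We give a polynomial-time algorithm that needs no tuning and has regret $O(G(\log T+\sqrt d\log n))$ at every horizon. We also prove that for all $T\ge d^{18}$, every algorithm has regret at least $G\,d^{1/2-o(1)}$ on some instance with $n\le d$. When gaps are measured by the sensitivity ranges of the linear program, the exponent is $1$ instead of $1/2$. The hard instances embed a recursive secret-sharing scheme in the cost matrix.

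**Index Terms**—bandits with knapsacks, finite-time regret, lower bounds, linear codes

## I. INTRODUCTION

### A. Background

In a multi-armed bandit (MAB), a learner repeatedly chooses among $n$ arms with unknown reward distributions. Bandits with knapsacks [3] add $d$ resources. Pulls consume these resources, and the process ends when one budget is spent. The number of resources is often large: an advertising platform has one budget per advertiser, and a sensor network has one battery per sensor [10].

For deterministic costs, the first logarithmic regret bounds grew with $d$ [10]. Ren, Liu and Shroff [16] removed this growth. Their algorithm BNPA has regret $O(G\log T)$ as $T\to\infty$, where $G$ contains one inverse gap per arm. BNPA enumerates up to $\binom{n+d}{d}$ extreme points per round and has a parameter that is tuned to the gaps. The bound for its polynomial-time variant is $d$ times larger.

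The coefficient of $\log T$ describes the regret only once $\log T$ dominates the other terms. This paper asks: *how long must the horizon be before the number of resources stops mattering?*

### B. Problem Formulation

**Notations.** We write $[k]=\{1,\dots,k\}$, $a\vee b=\max\{a,b\}$ and $a^+=a\vee0$. The $x$-th unit vector is $e_x$. Logarithms are natural. In our results, $O(\cdot)$ hides only absolute constants.

**Arms and resources.** There are $n\ge2$ arms. Arm $x$ gives i.i.d. rewards in $[0,1]$ with unknown mean $\mu_x$, independently of the other arms. It consumes $\lambda_x(j)\in[0,1]$ of resource $j\in[d]$, whose budget is $B(j)>0$. One pull reveals an arm's costs, so we treat the costs as known.

As in [16], resource $d$ is time and has budget $T\ge3$, and arm $n$ is a dummy arm that earns nothing and consumes only time. The process stops after the first pull at which some total consumption reaches its budget.

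**Regrets.** Let

$$\mathcal D:=\Big\{s\in\mathbb R_+^n:\ \|s\|_1=1,\ \sum_x s(x)\lambda_x(j)\le B(j)/T\ \text{ for all } j<d\Big\},$$

where the dummy arm serves as the slack for time. Let $\mu^*:=\max_{s\in\mathcal D}\mu\cdot s$. The regret $R_T$ is $T\mu^*$ minus the expected total reward. It differs from the regret against the best policy by at most $d+1$.

**Additional Assumptions.** As in [16], the maximizer $s^*$ is unique. The linear program may be degenerate.

### C. Main Results

We compare three measures of difficulty, defined in Section II:

- $n/\Delta$, where $\Delta$ is the smallest gap of a suboptimal extreme point;
- the quantity $G\le n/\Delta$ of [16];
- a finer quantity $\Gamma\le4G$, built from the amount by which each mean can rise before $s^*$ stops being optimal.

The table gives the regret as a multiple of each measure. A multiple of order $\log T$ is needed already for MAB [13].

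| Measure | Attained in polynomial time (Theorem 3) | Also unavoidable (Theorem 4) |
|---|---|---|
| $n/\Delta$ | $O(\log T)$ | – |
| $G$ | $O(\log T+\sqrt d\log n)$ | $d^{1/2-o(1)}$ |
| $\Gamma$ | $O(\log T+d\log n)$ | $d^{1-o(1)}$ |

One algorithm attains all three bounds. Thus polynomial running time does not cost a factor $d$ in the leading term. An additive dependence on $d$ remains even with unlimited computation, and the table determines its exponent.

### D. Related Works

Distribution-free bounds for BwK appear in [2], [3]. For deterministic costs, Flajolet and Jaillet [10] gave one bound exponential in $d$ and another that is cubic in $d$ and quadratic in the inverse gaps. Both were improved in [16]. Burnetas, Kanavetas and Katehakis [6] obtained asymptotically optimal policies for known costs, in terms of reduced costs. Logarithmic bounds for random costs under further assumptions appear in [14], [17], and a polylogarithmic bound for a contextual model with known costs appears in [19]. We know of no earlier gap-dependent lower bound showing that $d$ must appear when costs are deterministic.

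The closest results concern combinatorial bandits. For semi-bandits, Wagenmaker, Katz-Samuels and Jamieson [18] separate a logarithmic term from an additive Gaussian-width term, both measured by the smallest gap. Their efficient variant multiplies the width by the logarithm.

Chen et al. [7] prove that identifying the best member of a set family $\mathcal F$ can cost $\log|\mathcal F|$ times the instance complexity. Their family is a list of exponentially many sets, and encoding it directly in BwK takes exponentially many arms. Our lower bound has to place the same difficulty in a linear program with at most $d$ variables and $d$ resource constraints.

Several tools are borrowed. The algorithm uses the queues of [10], [16], the explore-then-verify scheme of [7], [12], ellipsoidal confidence regions as in [8], a self-bounding argument as in [20], and a warm-started logarithmic potential in the spirit of [1]. The lower bound uses coset coding [15] and local codeword polytopes [9]. That locally defined codes can be hard to test goes back to [4].

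## II. PRELIMINARIES

Let $\mathcal B$ be the set of extreme points of $\mathcal D$. We use two standard facts.

- **(F1)** At an extreme point, at most $d$ of the defining inequalities are slack. In particular, at most $d$ coordinates are positive.
- **(F2)** If $s\ne s'$ are extreme points, some inequality is slack at $s'$ and tight at $s$. This holds because the constraints tight at $s$ determine $s$.

For $s\in\mathcal D$ let $\Delta_s:=\mu^*-\mu\cdot s$, and let $\Delta:=\min_{s\in\mathcal B-\{s^*\}}\Delta_s$. Following [16], let $s_x$ be any maximizer of $s(x)/\Delta_s^2$ over $\mathcal B-\{s^*\}$. Set $\Delta_{s_x}=\infty$ if the maximum is zero. Define

$$G:=\sum_x\Delta_{s_x}^{-1},\qquad H:=\sum_x\Delta_{s_x}^{-2}.$$

In [16], these two letters denote the same sums multiplied by $\mu^*$.

The *sensitivity range* of arm $x$ is

$$\delta_x:=\min\Big\{\frac{\Delta_s}{s(x)-s^*(x)}:\ s\in\mathcal B,\ s(x)>s^*(x)\Big\}\in(0,\infty].$$

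It is the largest increase of $\mu_x$ alone under which $s^*$ stays optimal. For a suboptimal arm in MAB it is the usual gap. Define

$$\Gamma:=n+\frac1\Delta+\sum_x\frac1{\delta_x},\qquad V:=\sum_x\min\Big\{\frac1{\delta_x},\,1+\frac{\mu_x}{\delta_x}\Big\},\qquad W:=\min\Big\{\frac n\Delta,\ \sqrt d\,G,\ d\,\Gamma\Big\}.$$

The first lemma shows that $W$ controls how far all the means can rise together. Its $d\Gamma$ case is the 100% rule of sensitivity analysis [5]. All proofs are in the appendix.

**Lemma 1.** *We have $\Gamma\le4G\le4n/\Delta$ and $V\le\min\{\Gamma,2\mu^*G\}$. Moreover, there is $\gamma\in(0,\infty]^n$ with $\sum_x1/\gamma_x\le W$ such that, with the convention $\infty\cdot0=0$,*

$$\sum_x\gamma_x\,(s(x)-s^*(x))^+\le\Delta_s\quad\text{for all }s\in\mathcal B.\tag{1}$$

**Playing an extreme point.** Keep counters $N_x$, initially $1$. To *play* $s\in\mathcal B$, add $s(x)$ to each $N_x$, and then pull each arm $x$ until it has been pulled $\lfloor N_x\rfloor-1$ times in total. Plays $s^1,\dots,s^{T-1}$ exhaust no budget, and

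$$R_T\le\mathbb E\sum_{t<T}\Delta_{s^t}+n+1.\tag{2}$$

Let $\hat\mu_x$ be the empirical mean of arm $x$, taken to be $0$ before its first pull. We use a low confidence level $\ell$ and a high one $L$:

$$K:=n\log(3T),\qquad \ell:=144\log K,\qquad L:=\ell+48\log(3T).$$

**Lemma 2.** *There are random variables $Y_x\ge0$ such that, at all times and for all $x$,*

$$|\hat\mu_x-\mu_x|\le\sqrt{(\hat\mu_x\vee\mu_x)(\ell+Y_x)/N_x}.\tag{3}$$

*The events $E_1:=\{\sum_xY_x=0\}$ and $E_2:=\{\sum_xY_x\le L-\ell\}$ satisfy $\mathbb P(E_1^c)\le3K^{-5}$ and $\mathbb P(E_2^c)\le1/T$.*

## III. ALGORITHM AND REGRET BOUND

**Basic idea.** Separate confidence intervals for the arms lead to a regret of order $W$ per unit of confidence level. We can afford this at level $\ell$ but not at level $L$. The algorithm therefore first *scouts* at level $\ell$, until one extreme point is clearly ahead. Only rarely pulled arms use level $L$, which limits the damage when $E_1$ fails.

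It then *audits* the candidate. On $E_2$, the errors beyond level $\ell$ lie in a single ellipsoid. Checking this ellipsoid against every extreme point is a non-convex problem. Weighting each arm by its estimated inverse sensitivity range gives a stronger condition that is linear. Enforcing that condition greedily, at levels that double, costs only $O(VL)$.

**Algorithm 1** Scout and Audit. The algorithm halts after $T-1$ plays.

1. For $t=1,2,\dots$:
   - Set $r_x:=\sqrt{L/N_x}$ if $N_x\le t/K^3$, and $r_x:=\sqrt{\ell/N_x}$ otherwise.
   - Find $\hat s\in\arg\max_{s\in\mathcal B}(\hat\mu+13r)\cdot s$, and let $\mathcal B':=\mathcal B-\{\hat s\}$.
   - If $\hat\mu\cdot(\hat s-s)\ge6\,r\cdot(\hat s+s)$ for all $s\in\mathcal B'$, go to Line 2. Otherwise play $\hat s$.
2. Freeze $\hat s$, $r$ and $\bar\mu:=\hat\mu$. Set $g(s):=\bar\mu\cdot(\hat s-s)$, $g_0:=\min_{s\in\mathcal B'}g(s)$, and
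$$m_x:=\max_{s\in\mathcal B'}\frac{(s(x)-\hat s(x))^+}{g(s)},\qquad v_x:=\min\Big\{1,\ \bar\mu_x+\frac1{m_x}\Big\},\qquad p_x:=v_xm_x.$$
3. Play $\hat s$ for $\lceil64L/g_0^2\rceil$ rounds.
4. Let $\Lambda$ be the least power of two that is at least $64L$. For $z=2,4,\dots,\Lambda$: while some $s\in\mathcal B'$ has $z\sum_xp_xs(x)/N_x>g(s)$, play such an $s$.
5. If $|\hat\mu_x-\bar\mu_x|\le2r_x$ for all $x$, play $\hat s$ in all remaining rounds.
6. Otherwise, in each remaining round play a maximizer of $\sum_xs(x)\big(\hat\mu_x+\sqrt{L/N_x}\big)$ over $\mathcal B$.

**Theorem 3.** *The regret of Algorithm 1 is $O\big(V\log T+W\log(n\log T)\big)$. In particular,*

$$R_T=O\Big(\min\Big\{\frac{n\log T}{\Delta},\ \ G\big(\log T+\sqrt d\log n\big),\ \ \Gamma\big(\log T+d\log n\big)\Big\}\Big).\tag{4}$$

**Remark.** *i)* Since $V\le2\mu^*G$, the coefficient of $\log T$ is at most a constant times the one proved for BNPA. No knowledge of $H$ is needed.

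*ii)* The algorithm solves $O(dT+n)$ linear programs in total. By (F1) and (F2), a linear function can be maximized over $\mathcal B'$ by maximizing it over at most $d$ faces of $\mathcal D$. This handles the tests in Lines 1 and 4 and the computation of $g_0$. Also, $1/m_x$ is the largest $a$ for which $\hat s$ maximizes $(\bar\mu+ae_x)\cdot s$, which by duality is one linear program.

*iii)* Line 6 alone is essentially UCB-Simplex [10]. Step 1 of the proof shows that it has regret $O(W\log T)$, and hence $O(n\log T/\Delta)$.

## IV. LOWER BOUND

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every sufficiently large $d$, every $T\ge d^{18}$ and every algorithm, there is an instance on which*

$$R_T\ \ge\ d^{\,1/2-C/\log\log d}\sqrt{nH}\ \ge\ d^{\,1/2-C/\log\log d}\,G,$$

*and an instance on which*

$$R_T\ \ge\ d^{\,1-C/\log\log d}\,\Gamma.$$

*Both have $d$ resources, $n\le d$ Bernoulli arms, costs in $\{0,\frac12,1\}$, budgets $B(j)=T/2$ for $j<d$, a unique optimum, and $\Delta\ge d^{-8}$.*

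**Basic idea.** The learner chooses between a safe arm and mixtures of many other arms. Whether some mixture beats the safe arm depends on one hidden bit. The mean rewards are shares of this bit, and fewer than $d^{1-o(1)}$ shares say nothing about it. Each arm has little weight in a mixture, so the gap measures are small. Nevertheless, the learner must estimate a large number of the means one by one.

**The code.** Let $q:=10\lceil\log d/\log\log d\rceil$ and $k:=q/10$. Fix sets $C_+,C_-\subset\{\pm1\}^q$ with two properties, whose existence is shown in the appendix:

- **(C1)** A word of $C_+$ and a word of $C_-$ differ in more than $k$ positions.
- **(C2)** In a uniformly random word of either set, any $k$ positions are jointly uniform.

Let $h$ be the largest integer with $2^{q+3}q^h\le d$. Take the complete $q$-ary tree of height $h$. It has $m=q^h$ leaves and $M\le2m$ nodes. Put $\kappa:=k^h$. Each of $2^q$, $10^h$ and $d/m$ is $d^{O(1/\log\log d)}$, so

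$$\kappa=m\,10^{-h}=d^{\,1-O(1/\log\log d)}.\tag{5}$$

A labeling $\sigma$ of the nodes by $\pm1$ is *valid* if the children of each internal node $u$ spell a word of $C_{\sigma_u}$. We call a valid labeling *positive* or *negative* according to the label of the root.

**The arms.** Each leaf $v$ has two *tree arms* $(v,a)$, one of each sign $a=\pm1$. Each internal node $u$ has a tree arm $(u,c)$ of sign $a$ for each $a$ and each $c\in C_a$, except that the root has only the arms of sign $+1$. Each tree arm $x$ has a *twin* $x'$. Finally, there are a *safe arm* $o$ and the dummy arm. Then $2M\le n\le d$.

**The resources.** For a tree arm $x$, write $f(x):=s(x)-s(x')$. Consider the constraints $f(x)\ge0$, together with the equations

$$\sum_{x\text{ at }v\text{ of sign }a}f(x)=\sum_{c:\ c_v=a}f(u,c)\tag{6}$$

for each node $v$ with parent $u$ and each sign $a$. These amount to fewer than $d$ inequalities $\alpha\cdot s\le0$ with coefficients in $\{0,\pm1\}$.

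For each $\alpha$, create a resource with budget $T/2$ and cost $(1+\alpha_x)/2$ for every non-dummy arm $x$. On the simplex, its constraint reads

$$\alpha\cdot s\le s(n).\tag{7}$$

Repeat resources until there are $d$ of them, including time.

**The rewards.** Take $\omega=1/2$ for the first bound and $\omega=1$ for the second. Put

$$\eta:=n^{-5},\qquad\varepsilon:=4\eta/M^\omega,\qquad\theta:=2M\varepsilon/\kappa.$$

For large $d$, (5) gives $2\varepsilon\le\theta\le\eta/2$. Each valid labeling $\sigma$ defines an instance with the following means.

| Arm | Mean |
|---|---|
| tree arm $(v,a)$ at a leaf | $\frac12(1+\theta a\sigma_v)$ |
| tree arm at an internal node | $\frac12$ |
| twin | $\frac12-\eta$ |
| safe arm | $\mu_o:=\frac12+\theta(m-\kappa)/(2M)$ |

**Remark.** *i)* Consider instances with $n\le d$. By Theorem 3, the bound $O(G\log T)$ holds on all of them once $\log T\ge\sqrt d\log d$. By Theorem 4, for any fixed $c>0$, no algorithm attains it in the range $d^{18}\le T\le\exp(d^{1/2-c})$. For $O(\Gamma\log T)$, the corresponding threshold is $\exp(d^{1\pm o(1)})$.

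*ii)* The refined bound of [16, Theorem 3] is $O\big(G\log T+\sqrt{nH\log T\log(H\log T)}\big)$. On our instances with $T=d^{18}$, this is $O(\sqrt{nH}\log d)$. Hence no single algorithm satisfies it with an absolute constant. This does not conflict with the asymptotic conclusion drawn in [16].

## V. CONCLUSION

With deterministic costs, the number of resources can be removed from the coefficient of $\log T$ in polynomial time and without tuning. It cannot be removed from the regret. It survives as an additive term of order $G\,d^{1/2\pm o(1)}$, which in the worst case dominates until the horizon is exponentially long. The exponent is tight, but our bounds still differ by a factor $d^{O(1/\log\log d)}\log n$ in that term. We leave this factor open.

## APPENDIX

### A. Proof of Lemma 1

Let $s\in\mathcal B-\{s^*\}$ and $s(x)>0$. The definition of $s_x$ gives

$$\frac{s(x)}{\Delta_s}\le\frac{\sqrt{s(x)}}{\Delta_s}\le\frac{\sqrt{s_x(x)}}{\Delta_{s_x}}\le\frac1{\Delta_{s_x}}.\tag{8}$$

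Maximizing over $s$ gives $1/\delta_x\le1/\Delta_{s_x}$. Summing over $x$ for a second-best $s$ gives $1/\Delta\le G$.

The budgets are positive, so every arm $x$ has an extreme point with $s(x)>0$ and support in $\{x,n\}$. These $n$ points are distinct, and at most one is optimal. Hence $G\ge n-1\ge n/2$, and $\Gamma\le4G$ follows. The bounds $G\le n/\Delta$ and $V\le\Gamma$ are immediate.

By (8), $\mu_xs(x)/\Delta_s\le\sqrt{\mu_xs(x)\cdot\mu_xs_x(x)}/\Delta_{s_x}\le\mu^*/\Delta_{s_x}$. Also $1\le\mu^*/\Delta_{s_x}$ whenever $\delta_x<\infty$. Hence $V\le2\mu^*G$.

Each of the following choices of $\gamma$ satisfies (1), and the best one has $\sum_x1/\gamma_x\le W$.

- Take $\gamma_x=\Delta$, and use $\|s\|_1=1$.
- Take $\gamma_x=\Delta_{s_x}/\sqrt d$. By (8) and (F1), the left side of (1) is at most $\Delta_s\sum_x\sqrt{s(x)/d}\le\Delta_s$.
- Take $\gamma_x=\delta_x/d$. The left side has at most $d$ nonzero terms, each at most $\Delta_s/d$. ∎

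### B. Proof of Lemma 2

Let $\hat\mu_{x,i}$ be the mean of the first $i$ rewards of arm $x$. Put

$$Z_x:=3\vee\max_{i\le T}\sqrt{12i}\,\big|\sqrt{\hat\mu_{x,i}}-\sqrt{\mu_x}\big|,\qquad Y_x:=(Z_x^2-\ell)^+.$$

An arm with $i\ge1$ pulls has $N_x\le3i$, and an arm with none has $N_x<2$. In both cases $|\sqrt{\hat\mu_x}-\sqrt{\mu_x}|\le Z_x/(2\sqrt{N_x})$. Multiplying by $\sqrt{\hat\mu_x}+\sqrt{\mu_x}$ gives (3).

We use the maximal form of Hoeffding's inequality [11]. For $a>\mu_x$,

$$\mathbb P\{\exists i\ge i_0:\ \hat\mu_{x,i}\ge a\}\le e^{-i_0\,\mathrm{kl}(a,\mu_x)},$$

and likewise for the lower tail. Here $\mathrm{kl}$ is the Bernoulli divergence, which satisfies $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. Apply this on each block $2^j\le i<2^{j+1}$. For $z\ge3$ we get $\mathbb P\{Z_x>z\}\le3\log(3T)e^{-z^2/24}$, and so

$$\mathbb P\{Y_x>y\}\le\frac{3K^{-5}}{n}\,e^{-y/24}\quad\text{for }y\ge0.$$

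Taking $y=0$ bounds $\mathbb P(E_1^c)$. Integrating gives $\mathbb Ee^{Y_x/48}\le1+3K^{-5}/n\le1+1/n$. The $Y_x$ are independent, so Markov's inequality gives $\mathbb P(E_2^c)\le e/(3T)\le1/T$. ∎

### C. Proof of Theorem 3

Lemma 1 gives $n+1/\Delta\le\Gamma\le4W$. If $T<n$, then $R_T\le n$ and all the claims hold. So assume $T\ge n$. Then $L=O(\log T)$ and $nL=O(K)$.

Let $N_x^t$ be the counter before the $t$-th play. We use the standard inequality

$$\sum_t\frac{a_t}{\sqrt{1+\sum_{i<t}a_i}}\le2\sqrt{\sum_ta_t}\qquad\text{for }a_t\in[0,1].\tag{9}$$

**Step 1** treats optimistic plays. Let $a_x^t:=(s^t(x)-s^*(x))^+$. If $s^t$ maximizes $u\cdot s$ for some $u\ge\mu$, then

$$\Delta_{s^t}\le(u-\mu)\cdot(s^t-s^*)\le\sum_x(u_x-\mu_x)a_x^t.\tag{10}$$

Take any set of rounds, and let $R$ be the sum of $\Delta_{s^t}$ over it. By (9), Cauchy–Schwarz and (1), sums over this set satisfy

$$\sum_t\sum_x\frac{a_x^t}{\sqrt{N_x^t}}\le2\sum_x\sqrt{\sum_ta_x^t}\le2\sqrt{WR}.\tag{11}$$

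On $E_2$, the index of Line 6 has $0\le u_x-\mu_x\le2\sqrt{L/N_x}$. The total gap $R$ of Line 6 therefore satisfies $R\le4\sqrt{LWR}$, that is, $R\le16LW$.

**Step 2** bounds the number $\tau$ of plays in Line 1. On $E_2$, (3) gives $|\hat\mu_x-\mu_x|\le r_x+\xi_t$ in round $t$, where $\xi_t:=\sqrt{LK^3/t}$. On $E_1$, the same holds with $\xi_t:=0$.

Let $w_t:=r\cdot\hat s$ in round $t$. For every $s\in\mathcal B$,

$$\hat\mu\cdot(\hat s-s)\ge13(r\cdot s-w_t),\qquad|(\hat\mu-\mu)\cdot(\hat s-s)|\le r\cdot s+w_t+2\xi_t.\tag{12}$$

Taking $s=s^*$ gives $\Delta_{\hat s}\le14w_t+2\xi_t$.

Suppose that $26w_t+2\xi_t\le\Delta$. Then $\hat s=s^*$, so the second part of (12) gives $\hat\mu\cdot(\hat s-s)\ge25w_t-r\cdot s$ for $s\in\mathcal B'$. Averaging this with the first part shows that the test in Line 1 passes.

Hence $\Delta<26w_t+2\xi_t$ for all $t\le\tau$. We have $\sum_{t\le\tau}w_t\le2\sqrt{nL\tau}$ by (9), and $\sum_{t\le\tau}\xi_t\le2\sqrt{LK^3\tau}$. Summing gives

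$$\sqrt\tau\le52\sqrt{nL}/\Delta\ \text{ on }E_1,\qquad\sqrt{\tau+1}=O(K^2/\Delta)\ \text{ on }E_2.\tag{13}$$

**Step 3** bounds the total gap $R_1$ of Line 1. On $E_2$, Step 2 gives $R_1\le\sum_{t\le\tau}(14w_t+2\xi_t)=O(K^4/\Delta)$.

On $E_1$, (10) applies with $0\le u-\mu\le14r$. Arm $x$ uses level $L$ only while $N_x\le\tau/K^3$. Over those rounds, $\sum_ts^t(x)\le\tau/K^3$. By (9) and (11),

$$R_1\le28\sqrt{\ell WR_1}+28\,n\sqrt{L\tau/K^3}.$$

By (13), the last term is $O(1/\Delta)$. Hence $R_1=O(\ell W)$ on $E_1$.

**Step 4** shows that the plays of Line 4 always satisfy

$$\sum_tg(s^t)\le1280\,LP,\qquad\text{where }P:=\sum_xp_x.\tag{14}$$

Say that *level $z$ holds* if $z\sum_xp_xs(x)/N_x\le g(s)$ for all $s\in\mathcal B'$. The test in Line 1 gives $m_x\le1/(6r_x)$. Also $1/N_x\le r_x^2$ from then on. So $p_x/N_x\le r_x/6$, and level $1$ holds. Consequently, the loop for $z$ starts from counters $N^0$ at which level $z/2$ holds.

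Let $S$ be the sum of $g(s^t)$ over this loop, and let $A_x$ be the increase of $N_x$. We use the inequality $a\le2\log(1+a)$ on $[0,1]$, then Jensen's inequality, then level $z/2$:

$$S\le2z\sum_xp_x\log\Big(1+\frac{A_x}{N_x^0}\Big)\le2zP\log\Big(1+\frac1P\sum_x\frac{p_xA_x}{N^0_x}\Big)\le2zP\log\Big(1+\frac{2S}{zP}\Big).$$

The inequality $a\le2\log(1+2a)$ forces $a<5$, so $S\le5zP$. Summing over $z\le\Lambda<128L$ proves (14).

**Step 5** shows that on $E_2$, Line 5 commits only to $s^*$. Suppose that it commits, and let $\zeta_x:=\sqrt{Y_x/N_x}$ at that moment. Then $\sum_xN_x\zeta_x^2\le L$. By (3) and the test in Line 5,

$$\bar\mu_x-\mu_x\le3r_x+\zeta_x,\qquad\mu_x-\bar\mu_x\le3r_x+\sqrt{\mu_x}\,\zeta_x.\tag{15}$$

We claim that $\mu_x\le4v_x$. This is clear if $v_x=1$. Otherwise $v_x=\bar\mu_x+1/m_x$, so $m_x\ge1/v_x$. Level $\Lambda$, applied to a point attaining $m_x$, gives $N_x\ge\Lambda p_xm_x\ge\Lambda/v_x$. Hence $\zeta_x\le\sqrt{v_x}/8$. Since $3r_x\le1/m_x$, (15) gives $\mu_x\le v_x+\sqrt{\mu_xv_x}/8$, which proves the claim.

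Fix $s\in\mathcal B'$ and put $a_x:=(s(x)-\hat s(x))^+$. Then $a_x^2\le m_x\,g(s)\,s(x)$. By Cauchy–Schwarz, level $\Lambda$ and Line 3,

$$\sum_xa_x\sqrt{\mu_x}\,\zeta_x\le\sqrt{4L\,g(s)\sum_x\frac{p_xs(x)}{N_x}}\le\frac{g(s)}4,\qquad\sum_x\hat s(x)\zeta_x\le\sqrt{L\sum_x\frac{\hat s(x)^2}{N_x}}\le\frac{g_0}8.$$

With (15) and the test in Line 1, this gives

$$\mu\cdot(s-\hat s)\le-g(s)+3r\cdot(s+\hat s)+\tfrac38g(s)\le-\tfrac18g(s)<0.$$

So $\hat s=s^*$.

**Step 6** combines the bounds. If Line 2 is reached, put $\xi:=\xi_{\tau+1}$. Then (12) and the test in Line 1 give

$$|\mu\cdot(\hat s-s)-g(s)|\le g(s)/6+2\xi\quad\text{for all }s\in\mathcal B.\tag{16}$$

On $E_1$ we have $\xi=0$. Thus $\hat s=s^*$, $\Delta_s\le\frac76g(s)$ and $m_x\le\frac76/\delta_x$. Since $\bar\mu_x\le\mu_x+r_x$, we have $p_x\le\min\{m_x,\ \mu_xm_x+\frac76\}$, and so $P\le\frac76V$. Both $\hat\mu_x$ and $\bar\mu_x$ lie within $r_x$ of $\mu_x$, so Line 6 is not used. By Steps 3 and 4, the total gap on $E_1$ is $O(\ell W+LV)$.

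On $E_2$, applying (16) to $s$ and to $s^*$ gives $\Delta_s\le2g(s)+4\xi$. Every $r_x$ is at least $(\tau+1)^{-1/2}$, so $g_0\ge(\tau+1)^{-1/2}$ and $P\le n\sqrt{\tau+1}$. By (14), Lines 3 and 4 last $O(K(\tau+1))$ rounds. By (13), their total gap is

$$O\big(K\sqrt{\tau+1}+K(\tau+1)\xi\big)=O(K^5/\Delta).$$

With Steps 1, 3 and 5, the total gap on $E_2$ is $O(K^5W)$.

Off $E_2$, the total gap is at most $T$. Lemma 2 and (2) now give $R_T=O(LV+\ell W)$.

The first bound in (4) follows from $V,W=O(n/\Delta)$ and $n\le T$. For the other two, use $\log\log T\le\log n+(\log T)/n$ and $W/n\le\Gamma$ to get $R_T=O(\Gamma\log T+W\log n)$. ∎

### D. Proof of Theorem 4

**Step 1** constructs $C_\pm$. Identify $\{\pm1\}^q$ with $\mathbb F_2^q$. At most $2^{0.47q}<2^{q/2}$ vectors have weight at most $k$. By a union bound, some $(q/2)\times q$ binary matrix has none of the nonzero ones in its kernel. Any $k$ of its columns are then linearly independent, so its row space $C_+$ and every coset of $C_+$ satisfy (C2).

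Since $|C_+|\le2^{q/2}$, some vector lies at distance more than $k$ from $C_+$. Take $C_-$ to be its coset. This gives (C1).

**Step 2** records two properties of the tree. First, by (C1), a node where two valid labelings differ has more than $k$ children where they differ. So distinct valid labelings differ on some leaf, and a positive and a negative labeling differ on at least $\kappa$ leaves.

Let $\pi_\pm$ be the law of a labeling with root label $\pm1$ whose words are drawn uniformly from the top down. The second property is that *the labels of any set of fewer than $k^h$ leaves have the same law under $\pi_+$ and $\pi_-$.*

We prove this by induction on $h$, the case $h=0$ being trivial. Call a child of the root heavy if its subtree contains at least $k^{h-1}$ of the chosen leaves. Fewer than $k$ children are heavy, so by (C2) their labels are uniform under both laws. Given the children's labels, the subtrees are independent. By induction, the law of the chosen leaves below a child that is not heavy does not depend on that child's label. The property follows.

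**Step 3** describes $\mathcal D$. A positive labeling $\rho$ selects one tree arm at each node. Let $s^\rho$ put weight $1/M$ on each selected arm. For a tree arm $x$, let $t_x:=(e_x+e_{x'})/2$. Let $\mathcal P$ consist of $e_o$, all $t_x$ and all $s^\rho$. These points are feasible.

We claim that for each $s\in\mathcal D$, with $y:=s(n)$, there is $s^0\in\operatorname{conv}\mathcal P$ such that

$$\|s-s^0\|_1\le n^4y,\qquad\mu\cdot s\le\mu\cdot s^0-y/4.\tag{17}$$

By (7), $f\ge-y$, and $f^+$ violates each equation (6) by at most $ny$. We repair $f^+$ from the top down, leaving the root unchanged. At each other node and for each sign, rescale the weights of that sign so that (6) holds. If they are all zero, put the required mass on any one of them.

The $\ell_1$ change at a node exceeds the change at its parent by at most $2ny$. So the result $\tilde f$ satisfies $\|\tilde f-f\|_1\le(2hM+1)ny\le n^3y$.

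By (6), all nodes carry the same mass under $\tilde f$. If this mass is positive, draw an arm at the root in proportion to $\tilde f$. Then, at each other node, draw an arm of the sign that its parent prescribes, again in proportion to $\tilde f$. By (6) and induction, the law of the arm at each node is proportional to $\tilde f$. Hence $\tilde f$ is a nonnegative combination of the $s^\rho$.

The vector $s(o)e_o+\sum_x2s(x')t_x+\tilde f$ is therefore a nonnegative combination of $\mathcal P$, and it lies within $(n^3+1)y$ of $s$. Normalizing it, or replacing it by $e_o$ if it is zero, at most doubles this distance. This gives $s^0$ and the first part of (17).

All non-dummy means are within $\eta$ of $1/2$. Thus $\mu\cdot s\le\mu\cdot s^0-y/2+\eta n^4y$, which gives the second part.

Finally, let $\operatorname{dist}(\rho,\sigma)$ be the number of leaves on which two labelings differ. In instance $\sigma$,

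$$\mu\cdot s^\rho=\mu_o+\varepsilon-\frac\theta M\operatorname{dist}(\rho,\sigma),\qquad\frac\eta4\le\mu_o-\mu\cdot t_x\le\eta.\tag{18}$$

**Step 4** treats a negative $\sigma$. We have $\theta\kappa/M=2\varepsilon$ and $\eta/4\ge\varepsilon$. By Step 2 and (18), every other point of $\mathcal P$ is at least $\varepsilon$ worse than $e_o$. By (17) and $\varepsilon n^4\le1/4$, we have $s^*=e_o$ and

$$\Delta_s\ge\varepsilon(1-s(o))\quad\text{and}\quad\Delta_s\ge s(n)/4\qquad\text{for all }s\in\mathcal D.\tag{19}$$

Each $t_x$ is extreme, because it is the only feasible point supported on $\{x,x'\}$. Let $s$ be an extreme point other than $e_o$ and the $t_x$. Subtracting a multiple of $e_o$ or $t_x$ changes neither side of (7). Extremality therefore forces $s(o)=0$ and $\min\{s(x),s(x')\}=0$ for every tree arm $x$. Since $0\le f\le1/M$ on $\operatorname{conv}\mathcal P$, (17) and (19) give

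$$s(x)\vee s(x')\le1/M+n^4s(n),\qquad\Delta_s\ge\varepsilon.\tag{20}$$

In particular, $\Delta\ge\varepsilon$. Now let $i$ be a tree arm $x$ or its twin.

*Case $\omega=1/2$.* By (18), $t_x(i)/\Delta_{t_x}^2\ge1/(2\eta^2)=8/(M\varepsilon^2)$. If the maximizer $s_i$ is $t_x$, then $\Delta_{s_i}\ge\eta/4$. Otherwise (20) applies to $s_i$. It gives first $s_i(i)\ge8/M$ and then $s_i(n)\ge7/(Mn^4)$, so $\Delta_{s_i}\ge\eta$ by (19). The safe and dummy arms each contribute at most $1/\varepsilon^2$ to $H$. Hence $H\le16n/\eta^2+2/\varepsilon^2\le17n/\eta^2$.

*Case $\omega=1$.* By (18)–(20), $1/\delta_i\le\max\{2/\eta,\ 1/(M\varepsilon)+4n^4\}=2/\eta$. Hence $\Gamma\le n+3/\varepsilon+2n/\eta$.

Write $X:=\sqrt{nH}$ in the first case and $X:=\Gamma$ in the second. In both cases, every negative instance has $X\le5n^6$.

**Step 5** treats a positive $\sigma$. By Step 2 and (18), every other point of $\mathcal P$ is at least $\theta/M$ worse than $s^\sigma$. Using (17) and $8\eta/M\le\theta\le\eta$, we get $s^*=s^\sigma$ and

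$$\Delta_s\ge\frac\theta{2M}\|s-s^\sigma\|_1\ge4n^{-7}\|s-s^\sigma\|_1\quad\text{for all }s\in\mathcal D.\tag{21}$$

The inequalities (7) and $s\ge0$ have coefficients in $\{0,\pm1\}$, and their slacks at $s^\sigma$ are multiples of $1/M$. By (F2), every other extreme point is at $\ell_1$ distance at least $1/M$ from $s^\sigma$. Hence $\Delta\ge n^{-8}$, and $X\le4n/\Delta\le4n^9$.

**Step 6** shows that the root label is hard to learn. Call the tree arms at the leaves *leaf arms*, and put

$$Q:=\big\lfloor10^{-8}\kappa^2/(m\theta^2)\big\rfloor.$$

Then $Q\le n^{13}/64\le T/4$. Let $A$ be the event that the algorithm makes at least $Q$ pulls of leaf arms. Let $\mathbb P_\pm$ be the law of the run when $\sigma\sim\pi_\pm$. We show that

$$\mathbb P_-(A)\ge\mathbb P_+(A)-0.16.\tag{22}$$

Cut the transcript at the $Q$-th pull of a leaf arm. Only such pulls have rewards that depend on $\sigma$. A pull of $(v,a)$ with reward $R$ yields the sign $a(2R-1)$, whose mean is $\theta\sigma_v$. Let $n_v$ be the number of these signs at leaf $v$, let $S_v$ be their sum, and put $\beta_v:=\tanh(S_v\operatorname{artanh}\theta)$.

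Let $\mathbb Q$ be the law of the transcript when the leaf labels are independent and uniform. The likelihood factorizes over the leaves, and the likelihood ratio at $v$ is $e^{2S_v\operatorname{artanh}\theta}$. So the law under $\sigma$ has density $\prod_v(1+\sigma_v\beta_v)$ with respect to $\mathbb Q$.

Let $F_\pm$ be the average of this density under $\pi_\pm$, and expand the product. By Step 2, all terms of degree less than $\kappa$ cancel in $F_+-F_-$. Whenever $\|\beta\|_1\le\kappa/100$, it follows that

$$|F_+-F_-|\le2\sum_{j\ge\kappa}\frac{\|\beta\|_1^j}{j!}\le2\sum_{j\ge1}\Big(\frac e{100}\Big)^j<0.06.\tag{23}$$

For each fixed $\sigma$, the process $S_v-\theta\sigma_vn_v$ is a martingale, and each pull at $v$ adds at most $1$ to its variance. Thus $\mathbb E|S_v|\le\theta\,\mathbb En_v+\sqrt{\mathbb En_v}$. Since $|\beta_v|\le2\theta|S_v|$ and $\sum_vn_v\le Q$,

$$\mathbb E\|\beta\|_1\le2\theta^2Q+2\theta\sqrt{mQ}\le\kappa/1000.$$

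By Markov's inequality, $\mathbb P_+\{\|\beta\|_1>\kappa/100\}\le0.1$. Together with (23), this proves (22).

**Step 7** concludes. Take all pulls of the run except the last, add dummy pulls until there are $T$, and divide the counts by $T$. This gives a random point $s\in\mathcal D$ with $R_T\ge T\,\mathbb E\Delta_s-1$.

If some positive instance has $R_T>Tn^{-8}$, then Step 5 and $T\ge d^{18}$ give $R_T\ge dX/4$ on that instance, and we are done. So assume that no positive instance does.

In a positive instance, $s^\sigma$ gives the leaf arms weight $m/M\ge1/2$. Off $A$, the point $s$ gives them weight at most $1/4$. By (21), $R_T\ge Tn^{-7}\,\mathbb P(A^c)-1$. Hence $\mathbb P_+(A)\ge1-2/n\ge3/4$.

By (22), some negative instance has $\mathbb P(A)\ge1/2$. In that instance, (19) gives $T\Delta_s\ge\varepsilon(Q-1)$ on $A$, so $R_T\ge\varepsilon(Q-1)/2-1$. Since $\kappa\le m\le M\le n\le d$,

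$$\frac{\varepsilon\kappa^2}{m\theta^2}=\frac{\kappa^4M^\omega n^5}{16\,mM^2}\ge\frac{\kappa^{4+\omega}}{16\,d^4}\,n^6.$$

By (5) and $X\le5n^6$, we conclude that $R_T\ge d^{\,\omega-O(1/\log\log d)}X$. Finally, $\sqrt{nH}\ge G$ by Cauchy–Schwarz. ∎
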